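\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{assumption}{\bf Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title{\textbf{Distributed Bayesian Detection of Sparse Signals with Colluding Byzantines: Efficient Fusion and Low-Degree Blinding}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a fusion center (FC) that must decide which of $d$ bands are occupied from the one-bit reports of $N$ nodes, each of which is Byzantine with probability $\alpha<1/2$. About $k$ randomly placed bands are occupied, and occupancy shifts the mean of an otherwise unbiased $\pm1$ local decision by $a$. We assume $d^{\Omega(1)}\le k\le\sqrt d$ and $(\ln d)^2\le ka^2\le d^{o(1)}$, and write $N\sim 2R\ln(d/k)/a^2$. In this regime, known efficient robust estimators use about $k^2$ nodes. We show that fewer than $k$ can suffice when the Byzantines have only their own local decisions.

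We give a polynomial-time rule that succeeds for every finite $R>(1-2\alpha)^{-2}$ against all attacks by colluding groups of up to $\min\{a^{-2},d^{1/4}\}/(\ln d)^2$ nodes. Below this threshold, flipping every decision blinds all estimators that are low-degree polynomials. If all Byzantines collude and $\alpha\le1/16$, the rule succeeds for $(1-2\alpha)^{-2}<R<1/\alpha$, and low-degree polynomials can be blinded on both sides of this window, up to $N=k^{2-\Omega(1)}$. Thus, in the low-degree sense, adding nodes turns a tractable problem into a hard one. A window of success exists for all $\alpha<1/5$, whereas for $\alpha>0.212$ low-degree blinding is possible throughout this range of $N$. We also give guarantees for Byzantines that see raw Gaussian observations.
\end{abstract}

\section{Introduction}
In a distributed detection system, many weak sensors send short reports to a fusion center (FC), which combines them into a reliable decision~\cite{varshney}. Some sensors may be Byzantine and falsify their reports. Kailkhura, Han, Brahma and Varshney~\cite{khbv} studied the Bayesian problem under a realistic restriction: a Byzantine does not know the true hypothesis, and acts on its own local decision. They found that half of the nodes are needed to blind the FC. Below that fraction, flipping every decision is the best attack on an FC that knows the attack. They left open what happens when Byzantines collude in groups or control their thresholds.

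We address these questions for wideband sensing, where every node reports on $d$ bands and only about $k\ll d$ bands are occupied. With many bands, an FC with unlimited computation withstands any Byzantine minority, even one that knows the hypotheses (Lemma~\ref{lem:it}). The question is then what an FC can do in polynomial time without knowing the attack. The answer depends on how much the Byzantines can learn from one another.

\subsection{Related Work}
Byzantines that know the hypothesis were analyzed in~\cite{marano}, and independent and cooperative attacks based on local decisions in~\cite{rawat}. Joint fusion of many decisions was studied in~\cite{abrardo}, where the optimal rule searches over state sequences, and in~\cite{parisi} by a spectral method. Gradwohl~\cite{gradwohl} recently showed, for a single binary state, that additional advisers can hurt because they inform a coalition. That mechanism also operates here. In~\cite{gradwohl} the reports lose their information. In our setting they retain it, and the obstacle is computational.

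Our problem is an instance of robust sparse mean estimation. Against a general adversary, about $k$ samples suffice statistically, but the polynomial-time algorithms use about $k^2$~\cite{bdls,dkkps}. Statistical query bounds~\cite{dks} and average-case reductions~\cite{bb} indicate that this gap is inherent. In those hard instances the corruption depends on the hidden support. Ma et al.~\cite{ma} avoid the gap when each nonzero coordinate is at least of order $\sqrt\alpha$, so that coordinates can be tested separately. Here $\alpha$ is fixed and the signal in each band tends to zero.

We borrow binomial potentials from boosting~\cite{freund}, a spectral filter from robust statistics~\cite{zjs}, and the cumulant method for low-degree lower bounds from Schramm and Wein~\cite{sw}.

\subsection{Main Contributions}
All results concern the sparse, weak-signal regime of Assumption~\ref{as}, in which the network size is measured by a parameter $R$. Table~\ref{tab} summarizes them for Byzantines that see one-bit local decisions.

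\begin{table}[h]
\centering
\caption{Binary model. The last column assumes $N\le k^{2-\Omega(1)}$.}
\label{tab}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c}
\hline
Byzantines & Polynomial-time rule succeeds & Low-degree fusion can be blinded\\ \hline
Independent, $\alpha<1/2$ & $R>(1-2\alpha)^{-2}$ & $R<(1-2\alpha)^{-2}$\\
Small groups, $\alpha<1/2$ & $(1-2\alpha)^{-2}<R<\infty$ & $R<(1-2\alpha)^{-2}$\\
One coalition, $\alpha\le1/16$ & $(1-2\alpha)^{-2}<R<1/\alpha$ & $R<(1-2\alpha)^{-2}$ or $R>1/\alpha$\\
One coalition, general $\alpha$ & $R=4$, if $\alpha<1/5$ & every $R$, if $\alpha>(3-\sqrt3)/6$\\
Told the hypotheses & -- & every $R$\\ \hline
\end{tabular}
\end{table}

\begin{itemize}
\item We give a polynomial-time rule that uses $o(k)$ nodes and withstands any minority of independent Byzantines, even if they control their thresholds on Gaussian observations.
\item We show that, in the binary model, groups of size up to $\min\{a^{-2},d^{1/4}\}/(\ln d)^2$ do not move the threshold set by independent flipping. For $k\le d^{1/4}$ this size is within a factor $O(\ln^3d)$ of one that blinds low-degree fusion at large $R$.
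\item We show that full collusion makes tractability nonmonotone in $N$, and we locate both ends of the window for $\alpha\le1/16$ in the binary model.
\end{itemize}
Our lower bounds are theorems about polynomials of degree up to a power of $d$. Such bounds are standard evidence of computational hardness, but they do not exclude every polynomial-time algorithm.

Section~\ref{sec:model} gives the model, and Section~\ref{sec:it} treats unlimited computation. Section~\ref{sec:rule} presents the fusion rule, which is analyzed for small groups in Section~\ref{sec:small} and for full collusion in Section~\ref{sec:full}. Section~\ref{sec:attack} gives the attacks, and Section~\ref{sec:end} concludes.

\section{Wideband Detection in the Presence of Byzantines}\label{sec:model}
Band $j\le d$ is occupied ($x_j=1$) with prior probability $\varepsilon=k/d$ and is empty ($x_j=0$) otherwise, independently across bands. Let $S$ be the set of occupied bands, and let $L=\ln(d/k)$.

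\subsection{Operation of the Nodes}
Node $i\le N$ observes $y_{ij}$ in band $j$. The observations are independent given $x$. The node forms a local decision $v_{ij}\in\{-1,1\}$ with mean $ax_j$. We consider two models.
\begin{itemize}
\item In the \emph{binary model}, $y_{ij}=v_{ij}$. As in~\cite{khbv}, Byzantines see only local decisions. We set $\kappa=1$.
\item In the \emph{Gaussian model}, $y_{ij}\sim\mathcal N(\mu x_j,1)$ and $v_{ij}=\operatorname{sign}y_{ij}$, so that $\mu^2\sim\pi a^2/2$ as $a\to0$. Byzantines see raw data and may use any thresholds. We set $\kappa=\pi/2$.
\end{itemize}
Each node belongs to the Byzantine set $B$ independently with a fixed probability $\alpha\in(0,1/2)$. Honest nodes report $u_{ij}=v_{ij}$. The Byzantines know $B$, share a random seed, and split into groups before sensing. The reports $u_{ij}\in\{-1,1\}$ of a group are arbitrary functions of $B$, the seed, and all observations of that group in all bands. We regard each honest node as a group of size one.

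\begin{assumption}\label{as}
As $d\to\infty$, we have $d^{c_0}\le k\le\sqrt d$ for some fixed $c_0>0$, and $(\ln d)^2\le ka^2\le d^{o(1)}$. Moreover, $Na^2/(2L)\to R\in(0,\infty]$.
\end{assumption}
For finite $R$, this gives $N=O(k/\ln d)$.

Write $\E_0$ and $\E_1$ for expectation in an empty and an occupied band. Let $\ell_{ij}$ be the likelihood ratio of $y_{ij}$, and put $\ell_{Wj}=\prod_{i\in W}\ell_{ij}$ for a set $W$ of nodes. In both models, for each fixed real $\theta$,
\begin{equation}\label{eq:mom}
\ln\E_0\ell_{ij}^\theta=\tfrac12\theta(\theta-1)\chi+O(a^4),\qquad
\E_0[v_{ij}\ell_{ij}]=a,\qquad \E_0|\ell_{ij}-1|\sim a.
\end{equation}
Here $\chi$ is $a^2$ or $\mu^2$, respectively, so $\chi\sim\kappa a^2$.

\subsection{Hypothesis Testing at the Fusion Center}
The FC knows $d,k,a,\alpha$, but not $B$, the groups or the attack. Let $P_E$ be its probability of error averaged over the bands. Deciding from the prior alone gives $P_E=\varepsilon$. A rule is \emph{reliable} against a class of attacks if $P_E/\varepsilon\to0$ for every sequence of attacks in the class.

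Whenever one of our rules would declare more than $3k$ bands occupied, it declares none. It therefore suffices to show that a rule makes $o(k)$ errors in probability. In such proofs we condition on the seed and on a typical $B$, for which the Byzantine fraction is $\alpha+o(1)$ in each fixed block of nodes that the rule uses.

Following~\cite{sw}, we say that an attack \emph{blinds low-degree fusion} if, for some fixed $c>0$,
\[
\inf_{\deg f\le d^c}\E\,(f(u)-x_1)^2\ge(1-o(1))\,\varepsilon,
\]
where $f$ ranges over real polynomials in all $Nd$ reports. No such polynomial then improves on the prior to first order. Our attacks treat all bands alike, so the choice of band $1$ is immaterial.

\section{Fusion with Unlimited Computation}\label{sec:it}
We first check that no minority can blind the FC statistically once $R$ is a large enough constant.

\begin{lemma}\label{lem:it}
If $(1-2\alpha)R>1$, an exhaustive search is reliable against all attacks, even if the Byzantines are told $x$.
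\end{lemma}
\begin{proof}
By discarding nodes, assume $R<\infty$. Choose $\beta>\alpha$ and $1<r<(1-2\beta)R$. For a set $J$ of $m=\lceil(1-2\beta)N\rceil$ nodes, let $S_J=\{j:\sum_{i\in J}u_{ij}\ge\sqrt{2rmL}\}$. If $J$ is honest, the bands are misclassified independently, each with probability $o(\varepsilon)$ by Hoeffding's inequality. There are at most $2^N=e^{o(k)}$ sets $J$. By the Chernoff bound, there is thus a sequence $\delta_d\to0$ such that, with probability $1-o(1)$, every honest $J$ has $|S_J\triangle S|\le\delta_dk$.

The FC searches for a set $H'$ of at least $(1-\beta)N$ nodes and a set $\hat S$ with $|S_J\triangle\hat S|\le\delta_dk$ for all $J\subset H'$ of size $m$. The honest set and $S$ form such a pair. Every candidate $H'$ contains an honest $J$, so $|\hat S\triangle S|\le2\delta_dk$.
\end{proof}

\section{Efficient Fusion without Knowledge of the Attack}\label{sec:rule}
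Let $R<\infty$. The last $n'=\lceil NL^{-1/4}\rceil$ nodes are held out, and the first $n=N-n'$ are used for screening. The FC draws independent uniform spare signs $\tilde u_{ij}$ for $i\le n$. For a set $A$ of screening nodes, let $u^A_{ij}=u_{ij}$ if $i\in A$, and $u^A_{ij}=\tilde u_{ij}$ otherwise. Put
\[
K=\sqrt{2nL},\qquad \eta=5\sqrt{(\ln d)/d},\qquad \Omega=(2\pi/d)\mathbb Z .
\]
With independent uniform signs $\zeta_1,\dots,\zeta_n$, define
\[
\Phi_i(s)=P(|s+\zeta_{i+1}+\dots+\zeta_n|\ge K),\qquad
w_i(s)=\tfrac12\big(\Phi_i(s+1)-\Phi_i(s-1)\big).
\]
The rule is a counting rule that admits a node only if it does not push too many bands toward the thresholds $\pm K$.

\emph{Step 1.} Mark all members of every set $I$ of two or four screening nodes for which $|\sum_j\prod_{i\in I}u_{ij}|>\eta d$.

\emph{Step 2.} Start with $A=\emptyset$ and counts $T_j=0$. For $i=1,\dots,n$, let $M_{i-1}=\sum_j\Phi_{i-1}(T_j)$. Add $i$ to $A$ if it is unmarked and
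\begin{align}
\sum_jw_i(T_j)u_{ij}&\le\frac{2ak+2\sqrt{M_{i-1}\ln d}}{\sqrt{n-i+1}},\label{eq:test1}\\
\Big|\sum_je^{\ii\omega T_j}u_{ij}\Big|&\le2\eta d\quad\text{for all }\omega\in\Omega.\label{eq:test2}
\end{align}
Whether or not $i$ was added, increase each $T_j$ by $u^A_{ij}$. At the end, flag the bands in $F=\{j:|T_j|\ge K\}$.

\emph{Step 3.} Apply the filter of Appendix~\ref{app:filter} to the held-out reports restricted to $F$. Declare $j\in F$ occupied if its estimated mean exceeds $a/2$, and declare all other bands empty.

Condition~\eqref{eq:test2} involves only $d$ distinct tests, so the rule runs in polynomial time. Below, $A$ and $T_j$ denote final values unless stated otherwise.

\begin{lemma}\label{lem:rule}
For every attack, the following hold with probability $1-O(1/d)$.
\begin{enumerate}
\item[(a)] $|S|\le2k$, and $A$ contains every honest screening node.
\item[(b)] $|\sum_j\prod_{i\in I}u^A_{ij}|\le\eta d$ for every set $I$ of two or four screening nodes.
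\item[(c)] $|F|\le F_0$, where $F_0=Ck\sqrt L$ and $C$ is a constant.
\item[(d)] $|d^{-1}\sum_je^{\ii\omega T_j}-\cos^n\omega|\le2n\eta|\omega|$ for all $\omega\in\Omega$.
\item[(e)] Step 3 makes $o(k)$ errors in $F$.
\end{enumerate}
\end{lemma}
\begin{proof}
Except with probability $e^{-k/3}$ we have $|S|\le2k$. Condition on such an $x$. Call a row \emph{clean} if it is an honest report row or a spare row. A clean row has independent entries and is independent of all other rows. Its means are nonnegative and sum to at most $2ak\le\sqrt d$. By Hoeffding's inequality, a set of two or four rows containing a clean row violates the bound of Step 1 with probability at most $2d^{-8}$. There are $O(d^2)$ such sets. This proves (b). It also allows us to analyze the version of the rule in which only sets of Byzantines produce marks.

In that version, the counts before step $i$ are independent of a clean row with index $i$. Each of the signs $\zeta_i,\dots,\zeta_n$ has inner product $w_i(s)$ with $\one\{|s+\zeta_i+\dots+\zeta_n|\ge K\}$. Bessel's inequality gives
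\[
(n-i+1)\,w_i(s)^2\le\Phi_{i-1}(s)\le1 .
\]
Hence a clean row violates \eqref{eq:test1} with probability at most $d^{-2}$, and \eqref{eq:test2} with probability at most $4d^{-7}$, again by Hoeffding's inequality. This proves (a), and shows that every row added to the counts passes both tests.

For $u=\pm1$ we have $\Phi_i(s+u)=\Phi_{i-1}(s)+u\,w_i(s)$. Also $M_0\le2de^{-L}=2k$, and the final potential is $M_n=|F|$. Summing \eqref{eq:test1} shows that $M^*=\max_iM_i$ satisfies
\[
M^*\le2k+4ak\sqrt n+4\sqrt{nM^*\ln d}.
\]
Thus $M^*\le4k+8ak\sqrt n+16n\ln d=O(k\sqrt L)$, which is (c). Part (d) follows by induction from \eqref{eq:test2} and $e^{\ii\omega u}=\cos\omega+\ii u\sin\omega$.

Finally, $F$ is independent of the honest held-out rows. After centering, their restriction to $F$ is a matrix with independent bounded entries. Its squared operator norm is $O(n'+|F|)$ except with probability $2e^{-n'}$~\cite[Sec.~4.4]{vershynin}. Apply Lemma~\ref{lem:filter} with $\beta=\alpha/2+1/4$ and $\sigma^2=C'(1+|F|/n')$ for a large absolute constant $C'$. It estimates $(ax_j)_{j\in F}$ with squared error $O(\sigma^2)$. The number of wrong decisions in $F$ is therefore $O(a^{-2}+F_0/(n'a^2))=O(kL^{-1/4})$.
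\end{proof}

To prove reliability, it remains to show that $|S\setminus F|=o(k)$. The difficulty is that $A$ depends on all the reports, so the Byzantines can use admission itself to coordinate. The next lemma controls this effect. It compares averages over occupied bands with likelihood-weighted averages over all bands.

\begin{lemma}\label{lem:transfer}
Fix $B$, the seed and the spare signs, and let $W$ be a union of groups. Let $f_j\in[0,1]$, $j\le d$, be functions of the observations of $W$ and of $A\cap W$. Then, for large $d$,
\[
\E\sum_jx_jf_j\le2\varepsilon\,\E\sum_j\ell_{Wj}f_j+|W| .
\]
\end{lemma}
\begin{proof}
Given the observations of $W$, the $x_j$ are independent with means $p_j\le\varepsilon\ell_{Wj}/(1-\varepsilon)$. For each of the at most $2^{|W|}$ fixed values of $A\cap W$, the variable $X=\sum_j(x_j-(e-1)p_j)f_j$ satisfies $\E e^X\le1$, because $e^f-1\le(e-1)f$ on $[0,1]$. By Jensen's inequality, the maximum of these variables has expectation at most $|W|\ln2$. Finally, $(e-1)/(1-\varepsilon)\le2$.
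\end{proof}

\section{Byzantines that Collude in Small Groups}\label{sec:small}
\begin{theorem}\label{th:small}
Under Assumption~\ref{as}, suppose that every group has at most
\[
g=\min\{a^{-2},d^{1/4}\}/(\ln d)^2
\]
members. Let $\gamma=1$ if the model is binary or all groups have size one, and let $\gamma=\sqrt{\pi/2}$ otherwise. If $R<\infty$ and $(1-\alpha-\gamma\alpha)\sqrt R>1$, the rule of Section~\ref{sec:rule} is reliable. For groups of size one, $R=\infty$ is also covered by discarding nodes.
\end{theorem}
\begin{proof}
Put $\nu=1-\alpha-\gamma\alpha$, and fix $\delta>0$ with $\nu-3\delta>R^{-1/2}$. Since $K/(aN)\to R^{-1/2}$, it suffices to show that only $o(k)$ occupied bands have $T_j\le(\nu-3\delta)aN$. For a group $G$, let
\[
U_{Gj}=\sum_{i\in G,\ i\le n}u^A_{ij},\qquad Q_j=\sum_GU_{Gj}^2,\qquad\text{so that}\quad T_j=\sum_GU_{Gj}.
\]
We will estimate $T_j$ from a random sample of groups that is too small to learn $x_j$.

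\emph{1) Most bands are regular.} Call $j$ \emph{regular} if
\begin{equation}\label{eq:reg}
Q_j\le2N,\quad\max_G\ell_{Gj}\le2,\quad\sum_G(\ell_{Gj}-1)^2\le2a^2N,\quad
\sum_GU_{Gj}\ell_{Gj}\ge(\nu-\delta)aN .
\end{equation}
There are at most $Ng$ pairs of nodes that share a group. On the event of Lemma~\ref{lem:rule}, part (b) gives
\[
\frac1d\sum_jT_j^2\le n+\eta n^2=o(a^2N^2),\qquad
\frac1d\sum_j(Q_j-n)^2\le4Ng+4\eta(Ng)^2=o(N^2).
\]
Here we used $\eta=o(a^2)$, $\eta g^2=o(1)$ and $g=o(N)$. Since $Q_j\le Ng$ always, we also get $\E\sum_jQ_j\le2Nd$. Next, expanding by \eqref{eq:mom} yields
\begin{equation}\label{eq:four}
\E_0(\ell_{Gj}-1)^2=|G|\chi+O(|G|^2a^4),\qquad
\E_0(\ell_{Gj}-1)^4+\E_1(\ell_{Gj}-1)^4=O(|G|^2a^4).
\end{equation}
As $\sum_G|G|^2a^4\le gNa^4=o(1)$, we have $\max_G\ell_{Gj}\le2$ with probability $1-o(1)$ under either hypothesis.

Now let $j$ be a uniformly random band. It is empty with probability $1-o(1)$. By \eqref{eq:mom}, \eqref{eq:four} and Chebyshev's inequality, the following hold in probability:
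\[
\sum_G(\ell_{Gj}-1)^2\sim\kappa a^2N,\quad
\sum_{G\subset B}(\ell_{Gj}-1)^2\sim\kappa\alpha a^2N,\quad
\sum_{i\le n,\ i\notin B}v_{ij}(\ell_{ij}-1)\sim(1-\alpha)aN .
\]
Each honest screening node contributes exactly $1$ to $Q_j\sim N$, so $\sum_{G\subset B}U_{Gj}^2\sim\alpha N$. By the Cauchy--Schwarz inequality,
\[
\Big|\sum_{G\subset B}U_{Gj}(\ell_{Gj}-1)\Big|\le(\sqrt\kappa\,\alpha+o(1))aN .
\]
For groups of size one, the left side is also at most $\sum_{i\in B}|\ell_{ij}-1|\sim\alpha aN$. Since $T_j=o(aN)$, the last condition of \eqref{eq:reg} follows. The expected number of irregular bands is therefore $o(d)$.

\emph{2) Most occupied bands have $Q_j=O(N)$.} Fix $C_1>0$. Apply Lemma~\ref{lem:transfer} to each group $G$ with
\[
f_j=\min\{U_{Gj}^2/(C_1N),1\}\,\one\{\ell_{Gj}\le2\},
\]
and sum over $G$. If $Q_j>C_1N$ and $\max_G\ell_{Gj}\le2$, these functions sum to at least one. Hence the expected number of occupied bands with $Q_j>C_1N$ is at most $8k/C_1+o(k)$.

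\emph{3) Sampling.} Fix $\tau\ge2C_1/\delta^2$, and let $q=\tau/(Na^2)\to0$. Select each group with probability $q$, independently of everything else. Let $W$ be the union of the selected groups, and put
\[
V_j=\sum_{G\subset W}U_{Gj},\qquad I_j=\one\{V_j\le(\nu-2\delta)\tau/a\}.
\]
Given all other variables, $V_j$ has mean $qT_j$ and variance at most $qQ_j$. If $T_j\le(\nu-3\delta)aN$ and $Q_j\le C_1N$, Chebyshev's inequality gives $I_j=1$ with probability at least $1/2$. So the expected number of such occupied bands is at most $2\,\E\sum_jx_jI_j$.

By \eqref{eq:four}, $\E_1\ell_{Wj}=\prod_G\big(1+q\,\E_0(\ell_{Gj}-1)^2\big)\le e^{4\tau}$. Fix $C_2>0$. Apply Lemma~\ref{lem:transfer}, given $W$, to $f_j=I_j\one\{\ell_{Wj}\le C_2\}$. With Markov's inequality and part 1), this gives
\begin{equation}\label{eq:sample}
\E\sum_jx_jI_j\le\frac{ke^{4\tau}}{C_2}+2\varepsilon\,\E\sum_{j\text{ regular}}\ell_{Wj}I_j+o(k).
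\end{equation}

Fix all variables except $W$, and take a regular band $j$. Weighting the law of $W$ by $\ell_{Wj}$ and normalizing gives a law under which the groups are selected independently, with probabilities
\[
q_G=\frac{q\ell_{Gj}}{1-q+q\ell_{Gj}}\le4q,\qquad |q_G-q\ell_{Gj}|\le4q^2|\ell_{Gj}-1| .
\]
By \eqref{eq:reg} and the Cauchy--Schwarz inequality, the mean of $V_j$ under this law is at least
\[
q(\nu-\delta)aN-8q^2aN=(\nu-\delta-o(1))\tau/a,
\]
and its variance is at most $8\tau/a^2$. Therefore $\E_W[\ell_{Wj}I_j]\le9(\delta^2\tau)^{-1}\E_W\ell_{Wj}$ for large $d$. Moreover, $\E\ell_{Wj}\le1+\varepsilon e^{4\tau}=1+o(1)$. Substituting in \eqref{eq:sample} and adding part 2), we obtain
\[
\limsup_{d\to\infty}\frac1k\,\E\big|\{j\in S:T_j\le(\nu-3\delta)aN\}\big|
\le\frac8{C_1}+\frac{2e^{4\tau}}{C_2}+\frac{36}{\delta^2\tau}.
\]
Let $C_2$, then $\tau$, and then $C_1$ tend to infinity.
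\end{proof}

Theorem~\ref{th:small} also applies when Gaussian nodes send real-valued reports, since the FC can take signs. In particular, consider Gaussian samples with a random sparse mean $\mu x$ as in Assumption~\ref{as}. If each corrupted sample is computed only from the sample it replaces and from shared randomness, then $o(k)$ samples suffice to find the support, up to $o(k)$ errors, in polynomial time. This holds for every $\alpha<1/2$.

\section{Byzantines that Form a Single Coalition}\label{sec:full}
Next, we allow all Byzantines to pool their observations. This includes every group structure as a special case. Define
\[
h=(1-\alpha)\sqrt R-1,\qquad \psi(t)=1-\frac{(1-t)_+^2}{1-\alpha}.
\]
The honest count in an occupied band is about $(1+h)K$. To hide the band, the coalition must therefore contribute about $-hK$ or less.

\begin{theorem}\label{th:full}
Under Assumption~\ref{as}, the rule of Section~\ref{sec:rule} is reliable against a single coalition in each of the following cases:
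\begin{enumerate}
\item[(a)] $R<\infty$ and $\alpha\kappa R<\psi(h)$;
\item[(b)] the model is binary, $\alpha\le1/16$, and $(1-2\alpha)^{-2}<R<1/\alpha$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $H_j=\sum_{i\le n,\,i\notin B}v_{ij}$ and $Z_j=\sum_{i\le n,\,i\in B}u^A_{ij}$. On the event of Lemma~\ref{lem:rule}, $T_j=H_j+Z_j$. Let $D(t)=\{j:Z_j\le-tK\}$.

\emph{1) Reduction to a tail bound.} We claim that it suffices to find $0<t<h$ and $y>\alpha\kappa R$ such that
\begin{equation}\label{eq:goal}
|D(t)|\le de^{-yL}\quad\text{with probability }1-o(1).
\end{equation}
Choose $y'\in(\alpha\kappa R,y)$. By \eqref{eq:mom} and Markov's inequality for a small power of $\ell_{Bj}$, an occupied band has $\ell_{Bj}\le e^{y'L}$ with probability $1-o(1)$. Apply Lemma~\ref{lem:transfer} with $W=B$ and
\[
f_j=\one\{j\in D(t),\ \ell_{Bj}\le e^{y'L},\ |D(t)|\le de^{-yL}\}.
\]
It gives $\E\sum_jx_jf_j\le2ke^{(y'-y)L}+N=o(k)$. Thus $|S\cap D(t)|=o(k)$ in probability. By Chebyshev's inequality, all but $o(k)$ occupied bands have $H_j\ge(1+t)K$. Such a band is flagged unless it lies in $D(t)$, which proves the claim.

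\emph{2) Proof of (a).} Fix $t\in(0,1)$. By the moderate deviation estimate for the binomial law, an empty band has $H_j\le-(1-t)K$ with probability $p=e^{-(1-\psi(t)+o(1))L}$. Condition on $x$, the Byzantine observations and the spare signs, and replace $A$ by an arbitrary fixed set. Suppose that the resulting $D(t)$ contains at least $4F_0/p$ empty bands. Then, except with probability $e^{-F_0/2}$, more than $F_0$ of them have $H_j+Z_j\le-K$. Since $n=o(F_0)$, this holds for all $2^n$ sets at once. For the actual $A$, that conclusion contradicts Lemma~\ref{lem:rule}(c). Hence, with probability $1-o(1)$,
\begin{equation}\label{eq:crude}
|D(t)|\le4F_0/p+2k=de^{-(\psi(t)+o(1))L}.
\end{equation}
The hypothesis of (a) forces $h>0$. Taking $t$ slightly below $\min\{h,1\}$ gives \eqref{eq:goal}.

\emph{3) Proof of (b).} In the binary model, the condition in (a) reads
\begin{equation}\label{eq:window}
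(\sqrt R-2)^2<\frac{1-5\alpha}{1-\alpha}\quad\text{if }h\le1,\qquad\quad \alpha R<1\quad\text{if }h\ge1 .
\end{equation}
For $\alpha\le1/16$ this covers $3/2\le R<1/\alpha$. So let $(1-2\alpha)^{-2}<R<3/2$, which implies $\alpha\sqrt R<h$. Choose $r\in(R,1.6)$ with $t=\alpha\sqrt r<h$. Then $\alpha\le t\le0.08$, and $\psi(2t)\ge4t(1-t)-\alpha>\alpha r$. By \eqref{eq:crude}, it remains to show that
\begin{equation}\label{eq:band}
|\{j:tK\le|Z_j|\le2tK\}|\le de^{-(\alpha r+o(1))L}.
\end{equation}

We do this by deconvolving the honest noise. Let $b\sim\alpha n$ be the number of Byzantine screening nodes. Condition as in part 2), and apply Hoeffding's inequality with a union bound over the $2^n$ sets and $d$ frequencies. With probability $1-o(1)$, for all $\omega\in\Omega$,
\[
\frac1d\sum_je^{\ii\omega(H_j+Z_j)}=\cos^{n-b}\omega\cdot\frac1d\sum_je^{\ii\omega Z_j}+O\big(\sqrt{n/d}+k/d\big).
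\]
Together with Lemma~\ref{lem:rule}(d), this shows that, for $\omega\in\Omega$ with $\omega^2=O(L/n)$,
\begin{equation}\label{eq:cf}
\Big|\frac1d\sum_je^{\ii\omega Z_j}-\cos^b\omega\Big|\le\exp\big(-L/2+n\omega^2/2+o(L)\big).
\end{equation}
Let $\omega_0$ be the least element of $\Omega$ that is at least $1/(4tK)$. Put
\[
m=\lceil4\tan(1/4)\,\alpha rL\rceil,\qquad
\Psi(z)=\left(\frac{\sin\omega_0z}{\sin(1/4)}\right)^{2m}.
\]
Then $\Psi\ge0$ everywhere, and $\Psi\ge1$ for $tK\le|z|\le2tK$. Concavity of $\ln\sin$ gives
\[
\Psi(z)\le\exp\big(2m\cot(1/4)(\omega_0|z|-1/4)\big).
\]
Let $\Sigma$ be a sum of $b$ uniform signs. Since $\E e^{\lambda|\Sigma|}\le2e^{\lambda^2b/2}$, we get $\E\Psi(\Sigma)\le e^{-(\alpha r+o(1))L}$.

On the other hand, $\Psi$ is a trigonometric polynomial with frequencies $\omega\in\Omega$, $|\omega|\le2m\omega_0$. These satisfy $n\omega^2/2\le(\tan^2(1/4)+o(1))rL\le0.066\,rL$. The absolute values of its coefficients sum to $\sin^{-2m}(1/4)\le e^{2.86\alpha rL}$. By \eqref{eq:cf},
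\[
\frac1d\sum_j\Psi(Z_j)\le\E\Psi(\Sigma)+\exp\big(-(1/2-0.066r-2.86\alpha r+o(1))L\big).
\]
Since $r(0.066+3.86\alpha)<1/2$, this proves \eqref{eq:band}.
\end{proof}

\section{Attacking Strategies that Blind Low-Degree Fusion}\label{sec:attack}
We now turn to the attacker. Let $\xi_i=\one\{i\in B\}-\alpha$. Our attacks lead to reports of the following form. The bands have i.i.d.\ \emph{types} $(x_j,m_j,z_j)$, independent of $\xi$, with $|m_j|,|z_j|=O(a)$. Given the types and $\xi$, the reports are independent with means $m_j+z_j\xi_i$. A band is \emph{active} if its type is not $(0,0,0)$.

\begin{lemma}\label{lem:ld}
Consider reports of this form under Assumption~\ref{as}, and fix $\rho\in(0,1)$. Given the types, let $u'_{ij}$ be independent signs with means $m_j/(1-\rho)$. Let $p_j=P(j\text{ is active}\mid u')$ and $s=\E p_j^2$. If $Na^4(1+ds)\le d^{-c}$ for a fixed $c>0$, then for large $d$ every polynomial $f$ of degree at most $d^{c/10}$ has $\E(f(u)-x_1)^2\ge\varepsilon-2s$.
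\end{lemma}
The proof is given in Appendix~\ref{app:ld}. For $b\ge0$, define
\[
\varphi(b)=\min_{0\le\theta\le1}\Big(\frac1{1+\theta}+\theta b^2\Big)=
\begin{cases}1/2+b^2,&b\le1/2,\\ 1-(1-b)_+^2,&b\ge1/2.\end{cases}
\]
This is the detection boundary for sparse mixtures of Ingster and of Donoho and Jin~\cite{dj}.

\begin{theorem}\label{th:blind}
Under Assumption~\ref{as}, let $N\le k^{2-c_1}$ for some fixed $c_1>0$. Low-degree fusion is blinded
\begin{enumerate}
\item[(a)] by flipping every local decision, if $(1-2\alpha)^2R<1$;
\item[(b)] by a single coalition, if $R<\infty$, $h\ge0$ and $\alpha\kappa R>\varphi(h)$;
\item[(c)] by Byzantines that are told $x$;
\item[(d)] by groups of at most $100(\ln d)/a^2$ members, if $\alpha Na^2\ge100\ln d$.
\end{enumerate}
\end{theorem}
\begin{proof}
We first give a criterion for finite $R$. Suppose that there are at most three active types. Suppose also that each has constants $y$ and $b$ such that
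\begin{equation}\label{eq:crit}
\text{its probability is }w\le e^{-yL},\qquad |m_j|\sqrt{N/(2L)}\to b,\qquad y>\varphi(b).
\end{equation}
Let $\Lambda$ be the likelihood ratio of column $j$ of $u'$ under this type, relative to an inactive band. The posterior probability $p$ of the type is at most $\min\{1,2w\Lambda\}\le(2w\Lambda)^\theta$ for $\theta\in[0,1]$. Hence
\[
\E p^2=w\,\E[p\mid\text{type}]\le2w^{1+\theta}\,\E[\Lambda^{1+\theta}\mid\text{inactive}]
\le\exp\Big(-(1+\theta)\Big(y-\frac{\theta b^2}{(1-\rho)^2}\Big)L+o(L)\Big).
\]
Take the $\theta$ that attains $\varphi(b)$, and take $\rho$ small. Summing over the types gives $s\le\varepsilon d^{-\Omega(1)}$. Since $Na^4=d^{o(1)}/k$, Lemma~\ref{lem:ld} applies. Thus \eqref{eq:crit} implies blinding.

(a) Flipping gives $m_j=(1-2\alpha)ax_j$ and $z_j=-2ax_j$. The only active type has $y=1$ and $b=(1-2\alpha)\sqrt R<1$, so \eqref{eq:crit} holds.

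(b) Choose $\alpha'<\alpha$, $h'\in(h,h+1)$ and $y_0$ such that $\varphi(h')<y_0<\alpha'\kappa R$. Let $W$ consist of the first $\lfloor\alpha'N\rfloor$ Byzantines. The coalition guesses $\hat x_j=\one\{\ell_{Wj}\ge e^{y_0L}\}$. All its members then send fresh independent signs with mean $-\beta a\hat x_j$, where $\beta=h'/(\alpha\sqrt R)$.

Consider first the ideal model in which $\hat x_j$ is computed from $\lfloor\alpha'N\rfloor$ separate observations, whatever $B$ is. Then
\[
m_j=a\big((1-\alpha)x_j-\alpha\beta\hat x_j\big),\qquad z_j=-a(x_j+\beta\hat x_j).
\]
We check \eqref{eq:crit} for the three active values of $(x_j,\hat x_j)$.
\begin{itemize}
\item For $(1,1)$, we have $y=1$ and $b=1+h-h'<1$.
\item For $(0,1)$, Markov's inequality allows $y=y_0$, and $b=h'$.
\item For $(1,0)$, \eqref{eq:mom} bounds the probability by $\varepsilon\exp(-\theta((1-\theta)\alpha'\kappa R-y_0)L+o(L))$ for $\theta\in(0,1)$. A small $\theta$ gives $y>1\ge\varphi(b)$.
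\end{itemize}
So blinding holds in the ideal model.

Given $B$, the actual and ideal laws agree unless $|B|<\lfloor\alpha'N\rfloor$, an event of probability $e^{-\Omega(N)}$. If $f$ has degree $D$, then $J(\xi)=\E_{\rm ideal}[(f-x_1)^2\mid\xi]$ is a nonnegative polynomial of degree at most $2D$ in $\xi$. By hypercontractivity on the biased cube~\cite[Ch.~10]{odonnell}, such a polynomial satisfies $\|J\|_2\le C_\alpha^D\|J\|_1$. The exceptional event therefore carries at most a fraction $C_\alpha^De^{-\Omega(N)}$ of $\E J$. This fraction is $o(1)$ if $D\le d^c$ with $c$ small, so blinding holds for the actual attack.

(c) The Byzantines send fresh signs with mean $-(1-\alpha)ax_j/\alpha$. Then $m_j=0$, so $p_j=\varepsilon$ and $ds=k^2/d\le1$. As $Na^4\le k^{-c_1}d^{o(1)}$, Lemma~\ref{lem:ld} applies.

(d) If $|B|\ge\alpha N/2$, split $B$ into groups with sizes between $25(\ln d)/a^2$ and $100(\ln d)/a^2$. Each group compares its average local decision in each band with $a/2$, and performs the attack of (c) on its estimate of $x$. By Hoeffding's inequality, all estimates are correct with probability at least $1-1/d$, for every $x$. Given such a $B$, the mean squared error is thus at least $1-1/d$ times that in (c). The event $|B|<\alpha N/2$ is handled as in (b).
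\end{proof}

\begin{corollary}\label{cor}
Consider a single coalition in the binary model, under Assumption~\ref{as} and with $N\le k^{2-c_1}$.
\begin{enumerate}
\item[(a)] If $\alpha\le1/16$, a polynomial-time rule is reliable for $(1-2\alpha)^{-2}<R<1/\alpha$, and low-degree fusion can be blinded for $R<(1-2\alpha)^{-2}$ and for $R>1/\alpha$.
\item[(b)] If $\alpha<1/5$, a polynomial-time rule is reliable at $R=4$. If $\alpha>(3-\sqrt3)/6\approx0.2113$, low-degree fusion can be blinded for every $R$.
\end{enumerate}
\end{corollary}
\begin{proof}
The positive claims follow from Theorem~\ref{th:full} and \eqref{eq:window}. Parts (a) and (d) of Theorem~\ref{th:blind} give blinding for $R<(1-2\alpha)^{-2}$ and for $R=\infty$. In the remaining range $h\ge h_0=\alpha/(1-2\alpha)$, and it suffices to show $\alpha R>\varphi(h)$. This holds for $R>1/\alpha$, since $\varphi\le1$.

For the last claim, note that $\alpha R=\alpha(1+h)^2/(1-\alpha)^2$. Differentiation shows that $\varphi(h)/(1+h)^2$ is nonincreasing, so it is enough to check $h=h_0$. There $\varphi(h_0)\le1/2+h_0^2$. This bound is less than $\alpha R=\alpha/(1-2\alpha)^2$ exactly when $6\alpha^2-6\alpha+1<0$.
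\end{proof}

\subsection{Illustrative Examples}
We evaluate these asymptotic thresholds in the binary model, with $N\le k^{2-c_1}$.

For $\alpha=0.05$, the efficient rule withstands full collusion for $1.235\le R<20$. For $R>20$, the coalition locates the occupied bands well enough to blind low-degree fusion, although exhaustive search still succeeds. Ignoring the extra nodes does not help a low-degree rule, because their observations remain available to the coalition.

For $\alpha=0.1$, the rule withstands full collusion for $1.575\le R<10$, and blinding is possible for $R<1.5625$ and for $R>10$.

For $\alpha=0.3$, the rule withstands small groups for every finite $R>6.25$, whereas a single coalition blinds low-degree fusion for every $R$.

\section{Conclusion and Future Work}\label{sec:end}
For random sparse signals in the regime of Assumption~\ref{as}, the quadratic cost of efficient robust fusion is tied to the attacker's knowledge of the occupied bands. Against independent Byzantines, and against small groups in the binary model, a polynomial-time rule reaches the low-degree threshold of the flipping attack for every $\alpha<1/2$. Against a single coalition in the binary model, the corresponding critical power lies between $1/5$ and $(3-\sqrt3)/6$, and a larger network can be worse than a smaller one.

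We have not determined that critical power exactly, nor the exact threshold for groups that see raw Gaussian data. It also remains open to derive the lower bounds by reduction from a standard average-case problem.

\appendices
\section{The Filter Used in Step 3}\label{app:filter}
The following fact is known (see~\cite{zjs}). We include a proof for completeness.

\begin{lemma}\label{lem:filter}
Let $\beta<1/2$, $\sigma>0$ and vectors $z_1,\dots,z_{n'}$ be given. Suppose that some set $H$ of at least $(1-\beta)n'$ indices and some vector $m$ satisfy $\sum_{i\in H}\langle z_i-m,v\rangle^2\le\sigma^2n'$ for every unit vector $v$. Then a polynomial-time algorithm finds $\hat m$ with $\|\hat m-m\|\le3\sigma/(1-2\beta)$.
\end{lemma}
\begin{proof}
Start with weights $q_i=1$. Let $\hat m$ be the weighted mean, and let $(\lambda,v)$ be the top eigenpair of the weighted covariance. Stop if $\lambda\le2\sigma^2/(1-2\beta)^2$. Otherwise put $t_i=\langle z_i-\hat m,v\rangle^2$, multiply each positive $q_i$ by $1-t_i/\max_{l:q_l>0}t_l$, and repeat. Every round sets a weight to zero.

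Let $w_H$ and $w_B$ be the total weights inside and outside $H$, and let $w=w_H+w_B$. We show that $w_H-w_B\ge(1-2\beta)n'$ is preserved. This inequality implies $w_B\le\beta w$. Let $m_H$ be the weighted mean over $H$. The variance between the two classes is at most the total variance, so $w_H\|m_H-\hat m\|^2\le w_B\lambda$. Before the algorithm stops, therefore,
\[
\sum_{i\in H}q_it_i\le\sigma^2n'+\beta w\lambda\le\tfrac12w\lambda=\tfrac12\sum_iq_it_i .
\]
So a round removes at least as much weight outside $H$ as inside. When the algorithm stops, $\|m_H-\hat m\|^2\le\lambda$ and $\|m_H-m\|^2\le\sigma^2n'/w_H\le\sigma^2/(1-2\beta)$. The triangle inequality completes the proof.
\end{proof}

\section{Proof of Lemma~\ref{lem:ld}}\label{app:ld}
Put $X_{ij}=z_j\xi_i/\rho$. Given the types and $\xi$, draw independent signs $u''_{ij}$ with means $X_{ij}$, independently of $u'$. We may generate each $u_{ij}$ by choosing $u''_{ij}$ with probability $\rho$ and $u'_{ij}$ otherwise. Condition on $u'$ and on these choices, and write $\E'$ for the conditional expectation. The types remain independent across bands and independent of $\xi$. A polynomial $f$ of degree at most $D=\lfloor d^{c/10}\rfloor$ in $u$ becomes a multilinear polynomial of degree at most $D$ in $u''$.

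We use the cumulant bound of~\cite{sw}, with a short derivation. For a set $\Gamma$ of pairs $(i,j)$, let $c_\Gamma$ be the joint cumulant under $\E'$ of $x_1$ and the variables $X_{ij}$, $(i,j)\in\Gamma$. Let $\sigma_{ij}$ be independent variables equal to $-1,0,1$ with probabilities $1/4,1/2,1/4$. Generate $u''_{ij}$ as $\sigma_{ij}$ if $\sigma_{ij}\ne0$, and as a sign with mean $2X_{ij}$ otherwise. Define
\[
f^*=\sum_{|\Gamma|\le D}c_\Gamma\prod_{(i,j)\in\Gamma}2\sigma_{ij}.
\]
For $|\Gamma'|\le D$, the moment--cumulant formula gives
\[
\E'\Big[f^*\prod_{\Gamma'}u''_{ij}\Big]
=\sum_{\Gamma\subset\Gamma'}c_\Gamma\,\E'\prod_{\Gamma'\setminus\Gamma}X_{ij}
=\E'\Big[x_1\prod_{\Gamma'}X_{ij}\Big]
=\E'\Big[x_1\prod_{\Gamma'}u''_{ij}\Big].
\]
Thus $\E[x_1f]=\E[f^*f]$. By the Cauchy--Schwarz inequality and orthogonality,
\begin{equation}\label{eq:corr}
(\E[x_1f])^2\le\E f^2\cdot\sum_{|\Gamma|\le D}2^{|\Gamma|}\,\E c_\Gamma^2 .
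\end{equation}

The empty set contributes at most $s$. View a nonempty $\Gamma$ as a bipartite graph between nodes and bands. A cumulant vanishes if its arguments split into two independent families. It also vanishes if some centered $\xi_i$ occurs only once. So we need only consider connected graphs that contain band $1$ and in which every node has degree at least two. If such a graph has $l$ edges, $r$ nodes and $t$ bands other than band $1$, then $l\ge r+t$ and $l\ge2r$. There are at most $N^rd^tD^{2l}$ such graphs.

The cumulant $c_\Gamma$ is a combination of products of moments, indexed by partitions of $l+1$ variables. The absolute values of the coefficients sum to at most $(l+1)^l$. Each product is at most $(Ca)^l\prod_jp_j$ in absolute value, where $j$ ranges over the bands of $\Gamma$. The $p_j$ are independent, so
\[
\E c_\Gamma^2\le\big(C(l+1)a\big)^{2l}s^{t+1}.
\]
Let $Y=1+ds$. Since $t\le l-r$, $r\le l/2$ and $Na^2\ge1$,
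\[
a^{2l}N^r(ds)^t\le\max\big\{a^2Y,\ a^2\sqrt{NY}\big\}^l\le d^{-cl/2}.
\]
The sum in \eqref{eq:corr} is therefore at most
\[
s\Big(1+\sum_{l\ge1}l^2\big(C'D^4d^{-c/2}\big)^l\Big)\le2s
\]
for large $d$. Hence $\E(f-x_1)^2\ge\E f^2-2\sqrt{2s\,\E f^2}+\varepsilon\ge\varepsilon-2s$. \hfill$\square$

\end{document}
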